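# HOW MANY EIGENVALUES OF THE LIMIT EMPIRICAL COVARIANCE CAN BE ESTIMATED UNDER ASSOCIATION?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the limit covariance of the empirical process of a stationary associated sequence on $[0,1]$, with bounded density and geometrically decreasing covariances. From $n$ observations we construct estimators whose errors are $O(\ln^{5/2}n/(i\sqrt n))$, simultaneously for all indices $i$. If the permitted geometric rate is slow enough, no estimator has a worst-case error of smaller order than $\min\{i^{-2},1/(i\sqrt n)\}$, even when the margins are known to be uniform. For such classes with uniform margins, and up to logarithmic factors, $\sqrt n$ eigenvalues can thus be estimated with small relative error, and no more. The histogram estimator of Henriques and Oliveira, truncated at any lag between $C\ln n$ and $cn^{1/3}$, already fails at an index of order $n^{1/4}$. This exponent is exact for logarithmic truncation.

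**Keywords:** association, empirical process, eigenvalues, minimax lower bound, histogram estimation.

**AMS Subject Classification (2020):** 62G05, 62G20, 62G30, 62M10.

## 1. Introduction

Random variables are associated if any two bounded, coordinatewise nondecreasing functions of finitely many of them are nonnegatively correlated (Esary, Proschan and Walkup [7]). For a stationary associated sequence with distribution function $F$ and quickly decreasing covariances, the empirical process has a Gaussian limit (Louhichi [14]) with covariance

$$\Gamma(s,t)=\sum_{k\in\mathbb Z}\varphi_k(s,t),\qquad \varphi_k(s,t)=\mathrm P(X_0\le s,\,X_k\le t)-F(s)F(t).$$

For uniform margins, the eigenvalues $\lambda_i$ of $\Gamma$ determine the limit law of the Cramér–von Mises statistic.

Their estimation was studied in mean square by Franche [8] and by Azevedo and Oliveira [2]. For geometrically decreasing covariances, Henriques and Oliveira [9] proved that the eigenvalues of a histogram estimator converge almost surely at a rate $n^{-\beta}\ln n$, with $\beta<1/3$. See [10] for their later work on rates for this covariance operator. The argument in [9] goes through Weyl's inequality, so it gives the same bound for every $i$. Since $\lambda_i=O(i^{-2})$, that bound exceeds the quantity being estimated before $i$ reaches $n^{1/6}$.

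In other models, Holzmann and Wilk [12] found the minimax rate for an eigenvalue of fixed index from independent curves. Jirak [13] obtained relative error bounds for growing indices, including for long-run covariance operators, under conditions on the spacings of the eigenvalues and on the moments of normalized scores. Neither kind of condition is assumed here. We know of no earlier lower bound for the eigenvalues of $\Gamma$ at a growing index.

We determine how far the eigenvalue theorem of [9] can be improved, for variables on $[0,1]$ with bounded density and geometrically decreasing covariances.

- A tapered estimator has error $O(\ln^{5/2}n/(i\sqrt n))$ for all $i$ at once (Theorem 5.1).
- No estimator improves on the order $\min\{i^{-2},1/(i\sqrt n)\}$ (Theorem 7.1). In particular, none is consistent in relative error at an index of order $\sqrt n$.
- With a truncation lag between $C\ln n$ and $cn^{1/3}$, the histogram overestimates an eigenvalue of index of order $n^{1/4}$ by a factor of at least four, with probability bounded away from zero (Theorem 7.2). Its error there is at least of order $n^{-1/2}$, while $n^{-3/4}\ln^{5/2}n$ is attainable.

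The last two statements concern the worst case. They require the class to admit a certain fixed, slow geometric rate, and the unfavourable sequence depends on $i$.

Both lower bounds come from one associated sequence with uniform margins. Its spectrum has a gap just above $\lambda_i$, and there is a Lipschitz function $f_*$ for which $f_*(X_t)$ is a coboundary up to an error $O(1/i)$. Replacing a proportion of order $i^{-2}$ of the observations by noise destroys this cancellation and pushes an eigenvalue into the gap. The sampling error of the histogram has the same effect once $i$ is of order $n^{1/4}$.

## 2. Definitions and assumptions

Fix $b_0\ge1$, $a_0>0$ and $a>1$. Let $\mathcal A$ be the class of sequences $X_t$, $t\in\mathbb Z$, satisfying:

**(A1)** the sequence is strictly stationary and associated, takes values in $[0,1]$, and $X_0$ has a density bounded by $b_0$;

**(A2)** $\mathrm{Cov}(X_0,X_k)\le a_0a^{-k}$ for all $k\ge1$.

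Let $\mathcal U\subset\mathcal A$ be the subclass with uniform margins. We observe $X_1,\dots,X_n$, with $n\ge2$. The letters $c$ and $C$ denote positive constants depending only on $b_0,a_0,a$. With $\rho=a^{-1/3}$, the inequality of Roussas [16], quoted as (2.1) in [9], gives

$$0\le\varphi_k(s,t)\le C\rho^{|k|}.\tag{2.1}$$

Kernels are identified with operators on $L^2[0,1]$. We write $\|\cdot\|$ for the $L^2$ norm and for the operator norm. For a symmetric kernel $G$, $\lambda_i(G)$ is its $i$-th largest positive eigenvalue, or zero if there is none.

Put $\sigma(f,h)=\sum_k\mathrm{Cov}(f(X_0),h(X_k))$ and $\sigma^2(f)=\sigma(f,f)$. If $f(x)=\int_x^1u$, then $\langle\Gamma u,u\rangle=\sigma^2(f)$. Hence

$$\lambda_i(\Gamma)=\sup_V\ \min_{0\ne f\in V}\ \frac{\sigma^2(f)}{\|f'\|^2},\tag{2.2}$$

where $V$ ranges over the $i$-dimensional spaces of absolutely continuous functions with $f'\in L^2$ and $f(1)=0$.

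The histogram estimator of [9], with truncation lag $q$ and empirical distribution function $\widehat F_n$, is

$$\widehat\Gamma_n(s,t)=\sum_{|k|\le q}\Big(\frac1{n-|k|}\sum_{j:\,1\le j,\,j+k\le n}I_{\{X_j\le s,\,X_{j+k}\le t\}}-\widehat F_n(s)\widehat F_n(t)\Big).\tag{2.3}$$

We now define the tapered estimator. Let $g=\lceil\kappa\ln n\rceil$, where $\kappa$ is chosen so that $\max(a_0,1)a^{-g}\le n^{-82}$ for all $n\ge2$. Given $i$, put $L=ig$ and $r=\lfloor n/(13L)\rfloor$. With $\Delta(x)=(1-|x|)_+$ and $\Lambda(x)=\min\{1,(3-|x|)_+\}$, set

$$w_t=\Delta(t/L-3)-\Delta(t/L-9),\qquad v_t=\Lambda(t/L-3)-\Lambda(t/L-9).$$

Let $\Pi_N$ be the orthogonal projection on the functions that are constant on each of $N$ equal cells of $[0,1]$. For $j=1,\dots,r$, let

$$A_j=(2L)^{-1/2}\sum_{t=1}^{12L}w_t\,\Pi_nI_{[X_{13L(j-1)+t},\,1]},$$

and define $B_j$ in the same way with $v_t$ in place of $w_t$. Finally,

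$$\widetilde\Gamma_{n,i}=\frac1{2r}\sum_{j=1}^r(A_j\otimes B_j+B_j\otimes A_j).$$

We put $\widetilde\lambda_{n,i}=\lambda_i(\widetilde\Gamma_{n,i})$ if $i\le c_0\sqrt n/\ln^{5/2}n$, and $\widetilde\lambda_{n,i}=0$ otherwise. The small constant $c_0$ is fixed in Section 5. The resulting lag window has a flat top, as in Politis and Romano [15], but it is smooth and its width grows with the index $i$.

Sections 3 and 4 prepare the upper bounds, which are proved in Section 5. Section 6 constructs the example, and Section 7 derives the lower bounds from it.

## 3. Notation and preliminary results

Dependence will be controlled by the following known inequality.

**Lemma 3.1** (Bulinski and Shashkin [5, Theorem 1.5.3]). *Let $\Phi$ and $\Psi$ be Lipschitz functions of finite families $(X_s)_{s\in I}$ and $(X_t)_{t\in J}$ of square integrable associated variables. Then*

$$|\mathrm{Cov}(\Phi,\Psi)|\le\sum_{s\in I,\,t\in J}\mathrm{Lip}_s(\Phi)\,\mathrm{Lip}_t(\Psi)\,\mathrm{Cov}(X_s,X_t).$$

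Suppose that $\Phi$ depends on $X_1,\dots,X_j$, that $\Psi$ depends on $X_{j+g+1},\dots,X_n$, and that both are $n^{30}$-Lipschitz in each variable. By the choice of $g$,

$$|\mathrm{Cov}(\Phi,\Psi)|\le n^{-20}.\tag{3.1}$$

Write $Y_t=I_{[X_t,1]}-F$, so that $\|Y_t\|\le1$ and $\varphi_k=\mathbb E\,Y_0\otimes Y_k$. The trace norm is denoted by $\|\cdot\|_{\rm tr}$.

**Lemma 3.2.** *For every sequence in $\mathcal A$,*

a) $\|\varphi_k\|_{\rm tr}\le C\rho^{|k|/2}$;

b) $\sum_{j>N}\lambda_j(\Gamma)\le\mathrm{tr}((I-\Pi_N)\Gamma)\le C/N$ *for all $N\ge1$, and consequently $\lambda_i(\Gamma)\le Ci^{-2}$.*

**Proof:** Since $Y_t$ is a difference of two monotone functions with values in $[0,1]$, we have $\|(I-\Pi_N)Y_t\|\le2N^{-1/2}$. Hence $\|\varphi_k-\Pi_N\varphi_k\Pi_N\|_{\rm tr}\le4N^{-1/2}$. The operator $\Pi_N\varphi_k\Pi_N$ has rank at most $N$ and Hilbert–Schmidt norm at most $C\rho^{|k|}$, so its trace norm is at most $CN^{1/2}\rho^{|k|}$. Taking $N=\lceil\rho^{-|k|}\rceil$ proves a).

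The function $D_t=(I-\Pi_N)I_{[X_t,1]}$ vanishes outside the cell containing $X_t$, and $\|D_t\|^2\le1/N$. Therefore

$$\mathrm{tr}((I-\Pi_N)\varphi_k)\le\mathbb E\langle D_0,D_k\rangle\le N^{-1}\mathrm P(|X_0-X_k|\le1/N).$$

For $1/N\le\delta\le1$, cover the strip $|x-y|\le1/N$ by at most $2/\delta$ squares of side $2\delta$. By (2.1), each has probability at most $C(\delta^2+\rho^{|k|})$. The choice $\delta=\max\{1/N,\rho^{|k|/2}\}$ shows that the strip has probability at most $C(1/N+\rho^{|k|/2})$.

Sum this bound over $|k|\le N$, and use a) for $|k|>N$. This gives the bound on the trace. The first inequality in b) is Ky Fan's principle, and the last assertion follows with $N=\lfloor i/2\rfloor$. ■

To speak of relative errors we also need a bound from below. By the *bump* on an interval we mean the function $6x(1-x)$, transported affinely from $[0,1]$ to that interval and extended by zero. On an interval of length $d$ it has mean value $1$ and squared norm $6d/5$, and its derivative has squared norm $12/d$.

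**Lemma 3.3.** *For every sequence in $\mathcal U$ and every $i\ge1$, $\lambda_i(\Gamma)\ge c\,(i\ln(i+1))^{-2}$.*

**Proof:** Let $e_1,\dots,e_N$ be the bumps on $N$ equal cells, normalized in $L^2$. For $f=\sum y_je_j$ we have $\|f\|^2=|y|^2$ and $\|f'\|^2=10N^2|y|^2$. Moreover,

$$|\mathrm{Cov}(f(X_0),f(X_k))|\le\min\{\|f\|^2,\ C\rho^{|k|}\|f'\|^2\}.$$

So, with $m=\lceil C\ln N\rceil$, the lags $|k|>m$ contribute at most $|y|^2/4$ in absolute value to $\sigma^2(f)$. The matrix $(\sigma(e_j,e_l))$ therefore has norm at most $2m+2$.

Since $e_j\ge0$ and $(\int e_j)^2\le1/N$, its diagonal entries are at least $1-(2m+1)/N-1/4$. This exceeds $1/2$ for large $N$. Thus at least $N/(8m+8)$ of its eigenvalues are at least $1/4$. By (2.2), $\lambda_i(\Gamma)\ge1/(40N^2)$ for $i\le N/(8m+8)$. Take $N=\lceil Ci\ln(i+1)\rceil$. ■

## 4. Exponential inequalities

Throughout this section the sequence belongs to $\mathcal A$, and $\psi_x(y)=\min\{1,(y-x)_+\}$.

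The first lemma adapts the arguments of Ottaviani and Hoffmann-Jørgensen [11], with Lipschitz functions in place of first passage events. It involves only the second moments of whole partial sums, so it retains any cancellation between the terms.

**Lemma 4.1.** *Let $\xi$ be an $n$-Lipschitz map from $[0,1]$ to a Euclidean space, with $(g+1)\sup\|\xi\|\le1$, and let $N\le n$. For intervals $J\subset[1,N]$ put $S(J)=\sum_{t\in J}\xi(X_t)$, and suppose that $\mathbb E\|S(J)\|^2\le1/16$ for all of them. Then*

$$\mathrm P\big(\max_J\|S(J)\|>C\ln n\big)\le n^{-10}.$$

**Proof:** Let $m_j=\max_{l\le j}\|S([1,l])\|$, with $m_0=0$, and put

$$\delta_j=\psi_4(m_j)-\psi_4(m_{j-1}),\qquad\chi_j=1-\psi_1\big(\|S((j+g,N])\|\big).$$

Empty sums are zero. If $\delta_j\chi_j>0$, then $\|S([1,j])\|>4$ and $\|S((j+g,N])\|<2$, so that $\|S([1,N])\|>1$. Hence $\sum_j\delta_j\chi_j\le I_{\{\|S([1,N])\|>1\}}$. As $\mathbb E\chi_j\ge15/16$, inequality (3.1) gives

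$$\tfrac{15}{16}\,\mathrm P(m_N\ge5)\le\tfrac1{16}+n^{-19}.$$

Let $M(J)$ be the maximum of $\|S(J')\|$ over the intervals $J'\subset J$. Write $M_j=M([1,j])$ and $Q(x)=\mathrm P(M_N>x)$. Since $M_N\le2m_N$, we have shown that $Q(10)\le1/4$.

For $x\ge0$, now put

$$\delta_j=\psi_x(M_j)-\psi_x(M_{j-1}),\qquad\chi_j=\psi_{10}\big(M((j+g,N])\big).$$

Suppose that $M_N>x+13$. Then $\sum_j\delta_j=1$. Whenever $\delta_j>0$ we have $M_{j-1}<x+1$. Subadditivity of $M$ over adjacent intervals then gives $M((j+g,N])>11$, so that $\chi_j=1$. Thus, again by (3.1),

$$Q(x+13)\le\sum_j\mathbb E(\delta_j\chi_j)\le\tfrac14Q(x)+n^{-19}.$$

Iterating this $\lceil8\ln n\rceil$ times from $x=0$ completes the proof. ■

The second lemma uses the method of Ahlswede and Winter [1]. Matrix inequalities of this type are known under absolute regularity [3], which is not assumed here. We truncate the exponential so that (3.1) applies.

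**Lemma 4.2.** *Let $W_1,\dots,W_r$ be centered symmetric $n\times n$ random matrices, depending on successive blocks of $X_1,\dots,X_n$ separated by at least $g$ indices. Suppose that each is $n^2$-Lipschitz in each variable, for the operator norm. If $\|W_j\|\le D$ and $\|\mathbb EW_j^2\|\le D$, where $D\ge1$ and $D\ln n\le r\le n$, then*

$$\mathrm P\Big(\Big\|\sum_jW_j\Big\|\ge8\sqrt{rD\ln n}\Big)\le6n^{-6}.$$

**Proof:** Let $\tau=\sqrt{\ln n/(rD)}\le1/D$ and $\gamma=1+\tau^2D$. Then $\|\mathbb Ee^{\tau W_j}\|\le\gamma$ and $\gamma^r\le n$. Put $S_j=\tau(W_1+\dots+W_j)$, $z_j=\mathrm{tr}\,e^{S_j}$, $H=n^8$ and $\chi=1-\psi_{H-1}(z_{j-1})$. By the Golden–Thompson inequality,

$$\min(z_j,H)\le\mathrm{tr}\big(\chi e^{S_{j-1}}e^{\tau W_j}\big)+(1-\chi)H.$$

The factor $\chi$ vanishes when $z_{j-1}\ge H$. Hence $\chi e^{S_{j-1}}$ is an $(H+H^2)$-Lipschitz function of $S_{j-1}$, and (3.1) applies to each of the $n^2$ products that make up the trace. Also, $\chi z_{j-1}+(1-\chi)H\le\min(z_{j-1},H)+1$. It follows that

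$$\mathbb E\min(z_j,H)\le\gamma\big(\mathbb E\min(z_{j-1},H)+2\big).$$

As $z_0=n$, we obtain $\mathbb E\min(z_r,H)\le\gamma^r(n+2r)\le3n^2$, so $\mathrm P(z_r\ge H)\le3n^{-6}$. When $z_r<H$, the largest eigenvalue of $\sum W_j$ is less than $8\tau^{-1}\ln n$. The same argument applies to $-W_j$. ■

## 5. Convergence rates

**Theorem 5.1.** *If $c_0$ is small enough, then for every sequence in $\mathcal A$ and every $n\ge2$,*

$$\mathrm P\Big(\sup_{i\ge1}\ i\,\big|\widetilde\lambda_{n,i}-\lambda_i(\Gamma)\big|>C\,\frac{\ln^{5/2}n}{\sqrt n}\Big)\le7n^{-5},$$

*and, for every $i\ge1$,*

$$\mathbb E\big|\widetilde\lambda_{n,i}-\lambda_i(\Gamma)\big|\le C\min\Big\{\frac1{i^2},\ \frac{\ln^{5/2}n}{i\sqrt n}\Big\}.$$

**Proof:** For $i>c_0\sqrt n/\ln^{5/2}n$ the required bounds follow from Lemma 3.2 b). Fix $i$ in the remaining range. When $c_0$ is small, this range is empty unless $n$ is large.

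Write $\Pi=\Pi_n$ and $\Gamma^\circ=\Pi\Gamma\Pi$. The singular values of $\Gamma^{1/2}$ and $\Pi\Gamma^{1/2}$ differ by at most $\|(I-\Pi)\Gamma^{1/2}\|$, which is at most $Cn^{-1/2}$ by Lemma 3.2 b). Their $i$-th singular values are at most $C/i$. Hence

$$|\lambda_i(\Gamma)-\lambda_i(\Gamma^\circ)|\le C/(i\sqrt n).\tag{5.1}$$

We work on the range of $\Pi$, with $R=(\Gamma^\circ+i^{-2}I)^{-1/2}$. This normalization is familiar from ridge regression [6]. We have $\|R\|\le i$ and

$$\mathrm{tr}(R^2\Gamma^\circ)\le i+i^2\sum_{j>i}\lambda_j(\Gamma)\le Ci.\tag{5.2}$$

Since $\sum w_t=\sum v_t=0$, the indicators in $A_j$ and $B_j$ may be replaced by the centered functions $Y_t$.

*Means and covariances.* The sum $\sum_tw_tv_{t+k}$ equals $2L$ for $|k|\le L$, and is at most $2L$ in absolute value for all $k$. Thus

$$\|\mathbb E\,A_j\otimes B_j-\Gamma^\circ\|\le C\rho^L\le Cn^{-27}.\tag{5.3}$$

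For $z=v$ or $z=w$,

$$\sum_tz_tz_{t+k}=\sum_tz_t^2-\tfrac12\sum_t(z_{t+k}-z_t)^2,$$

where the two sums on the right are at most $12L$ and $12k^2/L$. By (2.1), both $\mathbb E\,A_j\otimes A_j$ and $\mathbb E\,B_j\otimes B_j$ are therefore at most $6\Gamma^\circ+CL^{-2}I$. As $L\ge i$,

$$\mathbb E\,(RA_j)\otimes(RA_j)\le CI,\qquad\mathbb E\,(RB_j)\otimes(RB_j)\le CI.\tag{5.4}$$

*Size of the blocks.* For an interval $J$ with $|J|\le12L$, (5.2) and Lemma 3.2 a) give

$$\mathbb E\Big\|\sum_{t\in J}R\Pi Y_t\Big\|^2=|J|\,\mathrm{tr}(R^2\Gamma^\circ)-\sum_k\min(|k|,|J|)\,\mathrm{tr}(R^2\Pi\varphi_k\Pi)\le Ci^2g.$$

Moreover, $\|R\Pi Y_t\|\le i$, and $R\Pi Y_t$ is an $i\sqrt n$-Lipschitz function of $X_t$. So Lemma 4.1 applies to $R\Pi Y_t/(Cig)$. The weights $v$ and $w$ have total variation at most $4$. Summation by parts now shows that, for each $j$, with probability at least $1-n^{-10}$,

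$$\|RA_j\|^2\le D_0,\qquad\|RB_j\|^2\le D_0,\qquad\text{where }D_0=Ci\ln^3n.\tag{5.5}$$

*Concentration.* Let $\alpha_j$ and $\beta_j$ be the radial projections of $RA_j$ and $RB_j$ on the ball of radius $\sqrt{D_0}$. Put $T_j=\frac12(\alpha_j\otimes\beta_j+\beta_j\otimes\alpha_j)$. Then

$$\|T_j\|\le D_0,\qquad T_j^2\le\tfrac12D_0(\alpha_j\otimes\alpha_j+\beta_j\otimes\beta_j).$$

By (5.4), Lemma 4.2 applies to $W_j=T_j-\mathbb ET_j$ with $D=CD_0$. Its condition $D\ln n\le r$ holds when $c_0$ is small, and the Lipschitz constants are at most $2i\sqrt{nD_0}\le n^2$.

We always have $\|RA_j\|\,\|RB_j\|\le Cn^2$, so (5.3) and (5.5) give $\|\mathbb ET_j-R\Gamma^\circ R\|\le Cn^{-8}$. Altogether, with probability at least $1-7n^{-6}$,

$$\|R(\widetilde\Gamma_{n,i}-\Gamma^\circ)R\|\le\varepsilon,\qquad\varepsilon=Ci\,n^{-1/2}\ln^{5/2}n.$$

For small $c_0$ we have $\varepsilon\le1$. On this event,

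$$(1-\varepsilon)\Gamma^\circ-\varepsilon i^{-2}I\ \le\ \widetilde\Gamma_{n,i}\ \le\ (1+\varepsilon)\Gamma^\circ+\varepsilon i^{-2}I,$$

and so $|\widetilde\lambda_{n,i}-\lambda_i(\Gamma^\circ)|\le C\varepsilon i^{-2}$. Together with (5.1) and a union bound over $i$, this proves the first assertion. The second follows because $\widetilde\lambda_{n,i}\le Cn$. ■

**Corollary 5.2.** *For a sequence in $\mathcal U$:*

a) *if $i_n=o(\sqrt n/\ln^{9/2}n)$, then $\max_{i\le i_n}|\widetilde\lambda_{n,i}/\lambda_i(\Gamma)-1|\to0$ almost surely;*

b) *if $g\le q=O(\ln n)$ and $i_n=o(n^{1/4}/\ln^{3/2}n)$, then $\max_{i\le i_n}|\lambda_i(\widehat\Gamma_n)/\lambda_i(\Gamma)-1|\to0$ in mean.*

**Proof:** Part a) follows from Theorem 5.1, Lemma 3.3 and the Borel–Cantelli lemma.

For b), use Lebowitz's inequality as in the proof of [9, Lemma 3.4]. It bounds the covariance of two terms at distance $l$ in the inner sum of (2.3) by $C(\rho^{|l|}+\rho^{|l-k|}+\rho^{|l+k|})$. So each summand of (2.3) estimates $\varphi_k(s,t)$ with mean square error at most $C/n$. The expected Hilbert–Schmidt norm of $\widehat\Gamma_n-\Gamma$ is therefore at most $C(qn^{-1/2}+\rho^q)$. Apply Weyl's inequality and Lemma 3.3. ■

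## 6. An associated sequence with a spectral gap

From now on all constants are numerical. Let $i\ge3$, let $K$ be a large integer, to be fixed independently of $i$, and put $p=1-1/K$. Take the following independent ingredients:

- bonds between $t$ and $t+1$, each open with probability $p$, independently;
- independent uniform variables $Z_t$ and $U_t$;
- two stationary Markov chains $V^0_t$ and $V^3_t$, each of which stays in place with probability $p$ and otherwise jumps to an independent uniform point of $[0,1]$.

A *cluster* is a maximal interval of sites joined by open bonds. The length $\ell$ of a typical cluster is geometric with mean $K$. A cluster is *long* if $\ell\ge2K$. In a long cluster, the first $K$ sites have type 1, the last $K$ have type 2, and the rest have type 3. All other sites have type 0.

The probabilities of the four types are

$$d_1=d_2=p^{2K-1},\qquad d_3=p^{2K},\qquad d_0=1-d_1-d_2-d_3.$$

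Since $e^{-2}>1/8$, all four exceed $1/8$ for large $K$.

The *mark* of a long cluster is $H(\max Z_t)$, where the maximum is over its sites and $H(z)=\mathbb E(z^\ell\mid\ell\ge2K)$. The mark of a typical long cluster is thus uniform. If $t$ has type 1 or 2, let $V_t$ be the mark of its cluster. If $t$ has type $\nu\in\{0,3\}$, let $V_t=V^\nu_t$.

Split $[0,1]$ into consecutive intervals $I_0,\dots,I_3$ of lengths $d_0,\dots,d_3$. Split $I_\nu$ into $m_\nu$ equal cells, where

$$m_2=m_1,\qquad m_0+m_1+m_3=i,\qquad m_\nu\in\{\lfloor i/3\rfloor,\lceil i/3\rceil\}.$$

All cells have length between $1/(8i)$ and $5/i$. If $t$ has type $\nu$, define $X_t$ as the point at relative position $U_t$ in cell number $\lceil m_\nu V_t\rceil$ of $I_\nu$.

Let $\Omega_t$ record $X_t$, the length of the cluster of $t$, the position of $t$ in it, and its mark, if it has one.

**Lemma 6.1.** *The sequence $X_t$ is strictly stationary and associated, with uniform margins. The strong mixing coefficients of $\Omega_t$ are at most $Cp^{k/2}$.*

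**Proof:** Every long cluster has exactly $K$ sites of each of the types 1 and 2. Hence $V_t$ is uniform given the type, and $X_t$ is uniform.

Opening a bond can only enlarge clusters. It can therefore change type 0 to any type, and types 1 or 2 to type 3, but it makes no other change of type. It cannot decrease a mark. So $X_t$ is a nondecreasing function of the bonds and of $Z,U,V^0,V^3$. The two chains are associated, since their transition kernel is stochastically monotone. Association is preserved by independent unions, nondecreasing maps and limits [7], so $X_t$ is associated.

The variables $\Omega_t$, $t\le0$, are determined by the ingredients with indices below $k/2$, unless all bonds in $[0,k/2)$ are open. The variables $\Omega_t$, $t\ge k$, are determined by the bonds, uniforms and jumps with indices at least $k/2$, unless in $[k/2,k)$ all bonds are open or one of the chains does not jump. These exceptions have probability at most $Cp^{k/2}$. ■

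Let $\bar f$ denote the function obtained by averaging $f$ over each cell. A *step function* is one that is constant on the cells. Call $f$ *symmetric* if $f(x+d_1)=f(x)$ for $x\in I_1$. Call it *antisymmetric* if $f(x+d_1)=-f(x)$ for $x\in I_1$ and $f$ vanishes outside $I_1\cup I_2$. Symmetric and antisymmetric functions are orthogonal.

**Lemma 6.2.**

a) *For bounded $f$ and $h$, $\sigma(f,h)=\sigma(\bar f,\bar h)+\langle f-\bar f,\,h-\bar h\rangle$.*

b) *If $y$ is an antisymmetric step function, then $y(X_t)=G_t-G_{t-1}$, where $G_t$ is a centered function of $\Omega_t$ bounded by $2K\|y\|_\infty$. In particular, $\sigma(y,\cdot)=0$.*

c) *If $y$ is a symmetric step function with $\int y=0$, then $\sigma^2(y)\ge cK\|y\|^2$, where $c$ depends on neither $K$ nor $i$.*

**Proof:** Given the cells of all the $X_t$, the variables $(f-\bar f)(X_t)$ are independent and centered. This proves a).

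In b), the sum of $y(X_t)$ over each cluster is zero. Take for $G_t$ the sum over the sites $s\le t$ of the cluster of $t$, minus its expectation.

For c), write $y(X_t)=y_\nu(V_t)$ at sites of type $\nu$, so that $y_1=y_2$. Put $\mu_\nu=\int_0^1y_\nu$ and $s_\nu^2=\|y_\nu\|^2-\mu_\nu^2$. Let $\zeta_t$ be the conditional expectation of $y(X_t)$ given the bonds and the marks. The sequences $\zeta_t$ and $y(X_t)-\zeta_t$ are uncorrelated, so their long-run variances add.

The covariance of the second sequence at lag $k$ is

$$p^{|k|}\sum_{\nu\in\{0,3\}}s_\nu^2\ \mathrm P(0\text{ and }k\text{ both have type }\nu).$$

Having type 0 is a decreasing event in the bonds, and having type 3 is an increasing event. By association, the probability above is at least $d_\nu^2$. So this sequence contributes at least $(2K-1)(s_0^2+s_3^2)/64$.

The lengths and marks of successive clusters are independent and identically distributed. By the renewal–reward formula, $\zeta_t$ has long-run variance $\mathbb E\,\Xi^2/K$, where $\Xi$ is its sum over a typical cluster and $\mathbb E\,\Xi=K\int y=0$. With $M$ the mark and $\ell^*=(\ell-2K)/K$,

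$$\Xi=\ell\mu_0\ \text{ if }\ell<2K,\qquad\Xi=K\big(2y_1(M)+\mu_3\ell^*\big)\ \text{ if }\ell\ge2K.$$

The first case contributes at least $cK^2\mu_0^2$ to $\mathbb E\,\Xi^2$. The second case has probability at least $1/8$, and we now condition on it.

Given that the maximum of the $Z_t$ equals $z$, the probability that $\ell=2K+j$ is proportional to $(2K+j)(pz)^j$. These weights sum to at most $3K^2$. If $z\ge p$, those with $0\le j\le K$ are each at least $K/8$, and so $\mathrm{Var}(\ell^*\mid M)\ge c$. The event $z\ge p$ has probability at least $1-p^{2K}\ge1/2$. Hence

$$\mathbb E\big(2y_1(M)+\mu_3\ell^*\big)^2\ge c\mu_3^2.$$

Since $\mathbb E(\ell^*)^2\le2$, the triangle inequality shows that the left side is also at least $c\|y_1\|^2$. Adding all the contributions gives

$$\sigma^2(y)\ge cK(\|y_0\|^2+\|y_1\|^2+\|y_3\|^2)\ge cK\|y\|^2.\qquad■$$

Let $\mathcal V$ be the space of linear combinations $f$ of the bumps on the cells such that $f$ is symmetric and $\int f=0$. Its dimension is $i-1$. Define also

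$$f_*(x)=\sin\big(\pi(x-d_0)/d_1\big)\ \text{ on }I_1\cup I_2,\qquad f_*(x)=0\ \text{ elsewhere}.$$

Both $f_*$ and $f_*'$ are antisymmetric. Therefore, for $f\in\mathcal V$,

$$\langle f,f_*\rangle=\langle f',f_*'\rangle=0,\qquad\|f_*\|^2=d_1\ge\tfrac18,\qquad\|f_*'\|^2=\pi^2/d_1\le80.\tag{6.1}$$

**Proposition 6.3.** *There are numerical constants $K$ and $a_*\in(1,1/p]$ such that, for every $i\ge3$, the sequence above satisfies $\mathrm{Cov}(X_0,X_k)\le a_*^{-k}$, $\lambda_i(\Gamma)\le3i^{-2}$, and*

$$\sigma^2(\bar f)\ge\max\{\|f\|^2,\ 24\,i^{-2}\|f'\|^2\},\qquad f\in\mathcal V.\tag{6.2}$$

**Proof:** For $f\in\mathcal V$ we have $\|f\|^2=\frac65\|\bar f\|^2$ and $\|f'\|^2\le768\,i^2\|\bar f\|^2$. So (6.2) follows from Lemma 6.2 c) once $K$ is large enough. Fix such a $K$. By Lemma 6.1, $\mathrm{Cov}(X_0,X_k)\le\min\{1/12,Cp^{k/2}\}$, which is at most $a_*^{-k}$ for $a_*$ close enough to one.

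There are $i+m_1$ cells. The form $\sigma$ vanishes on the constants and on the $m_1$-dimensional space of antisymmetric step functions. Hence the form $f\mapsto\sigma^2(\bar f)$ has rank at most $i-1$. By Poincaré's inequality on each cell,

$$\|f-\bar f\|^2\le25\pi^{-2}i^{-2}\|f'\|^2\le3i^{-2}\|f'\|^2.$$

Lemma 6.2 a) and (2.2) now give $\lambda_i(\Gamma)\le3i^{-2}$. ■

By (6.2), $\lambda_{i-1}(\Gamma)\ge24i^{-2}$. Consecutive eigenvalues thus differ by a factor of at least eight at the prescribed index.

## 7. Lower bounds

The first bound applies to every estimator.

**Theorem 7.1.** *Let $a_0\ge1$ and $1<a\le a_*$. There is a numerical constant $c>0$ such that, for all $n\ge2$, all $i\ge1$ and every estimator $\widehat\lambda$ based on $X_1,\dots,X_n$,*

$$\sup_{\mathcal U}\ \mathrm P\Big(\big|\widehat\lambda-\lambda_i(\Gamma)\big|\ge c\min\Big\{\frac1{i^2},\ \frac1{i\sqrt n}\Big\}\Big)\ge\frac14.$$

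**Proof:** Given a sequence $X$ in $\mathcal U$, let $X^\theta$ be obtained by replacing each term, independently with probability $\theta$, by a fresh uniform variable. Given $X$, the terms of $X^\theta$ are independent, with distribution functions $(1-\theta)I_{\{X_t\le x\}}+\theta x$. The corresponding quantile functions are nondecreasing in $X_t$, so $X^\theta$ is associated.

For $k\ne0$, the replacement multiplies $\varphi_k$ by $(1-\theta)^2$. Hence $X^\theta\in\mathcal U$, and its limit covariance is

$$\Gamma_\theta=(1-\theta)^2\Gamma+\theta(2-\theta)(s\wedge t-st).$$

Put $\theta_*=\min\{1/2,\,3840\,i^{-2}\}$. We claim that $X$ can be chosen so that

$$|\lambda_i(\Gamma_{\theta_*})-\lambda_i(\Gamma_0)|\ge3i^{-2}.\tag{7.1}$$

If $\theta_*=1/2$, take $X=V^0$. Then $\lambda_i(\Gamma_\theta)=\big(1+(2K-2)(1-\theta)^2\big)/(\pi i)^2$, and (7.1) holds because $K$ is large.

Otherwise take the sequence of Section 6. For $f\in\mathcal V$ and real $x$, Lemma 6.2 gives $\sigma^2(f+xf_*)\ge\sigma^2(\bar f)$. By (6.1) and (6.2), the long-run variance of $f+xf_*$ under $X^{\theta_*}$ is at least

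$$\tfrac14\sigma^2(\bar f)+\theta_*x^2\|f_*\|^2\ \ge\ 6i^{-2}\|f'+xf_*'\|^2.$$

These functions form a space of dimension $i$. So $\lambda_i(\Gamma_{\theta_*})\ge6i^{-2}$, whereas $\lambda_i(\Gamma_0)\le3i^{-2}$. This proves (7.1).

Let $J=\lceil\sqrt{8n\theta_*}\,\rceil\le1+176\sqrt n/i$, and put $\theta_j=\theta_*j^2/J^2$ for $0\le j\le J$. By (7.1), for two consecutive values $\theta$ and $\theta'$ in this list the $i$-th eigenvalues differ by at least $3/(i^2J)$.

The parameter enters the sample only through $n$ Bernoulli variables. The squared Hellinger distance between the two sample laws is therefore at most

$$2n\big(\sqrt\theta-\sqrt{\theta'}\big)^2=2n\theta_*/J^2\le1/4,$$

and their total variation distance is at most $1/2$. By Le Cam's two-point argument [17, Chapter 2], under one of these laws $\widehat\lambda$ has error at least $3/(2i^2J)$ with probability at least $1/4$. ■

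Since $\lambda_i(\Gamma)\le Ci^{-2}$ for these sequences, the relative error is at least $c\min\{1,i/\sqrt n\}$ with the same probability. For these classes, Theorem 5.1 and Corollary 5.2 a) are thus optimal up to powers of $\ln n$. For $i\ge\sqrt n$, the estimator zero is minimax up to a constant.

The second bound shows that the histogram breaks down much earlier.

**Theorem 7.2.** *There are numerical constants $c_1,C_1>0$ with the following property. Let $n$ be large enough, and let*

$$C_1\ln n\le q\le c_1n^{1/3},\qquad C_1n^{1/4}\le i\le c_1\sqrt{n/q}.$$

*Then the sequence of Section 6, which belongs to $\mathcal U$ when $a_0\ge1$ and $a\le a_*$, satisfies*

$$\lambda_i(\Gamma)\le3i^{-2}\qquad\text{and}\qquad\mathrm P\big(\lambda_i(\widehat\Gamma_n)\ge12\,i^{-2}\big)\ge c_1.$$

**Proof:** We show that, with probability bounded away from zero, the histogram assigns too large a variance to the direction $f_*$. Write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. The constants $c$ and $C$ below do not depend on $c_1$ or $C_1$.

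*Moment bounds.* Consider functions of the $\Omega_t$ that are bounded by one. Making the two sides of the largest gap between their time indices independent cancels their joint cumulant. It changes each moment by at most a constant times the mixing coefficient. By Lemma 6.1, the joint cumulants of orders two to eight are therefore at most $C\varrho^{\,d}$, where $\varrho<1$ and $d$ is the diameter of the set of time indices.

Let $\alpha_t$ and $\beta_t$ be stationary centered sequences of such functions. The formula for cumulants of products [4, Theorem 2.3.2] gives, uniformly in $k$,

$$\sum_l|\mathrm{Cov}(\alpha_0\beta_k,\alpha_l\beta_{l+k})|\le C,\qquad\mathrm{Var}\Big(\sum_{t=1}^n\sum_{|l|\le q}\alpha_t\beta_{t+l}\Big)\le Cnq,\tag{7.2}$$

$$\Big\|\sum_{t=1}^n\alpha_t\Big\|_4+\Big\|\sum_{t=1}^n(\alpha_t\beta_{t+k}-\mathbb E\alpha_0\beta_k)\Big\|_4\le C\sqrt n.\tag{7.3}$$

For (7.3), note that each indecomposable partition links all the time indices, and so contributes $O(n)$ to the cumulant of the sum. We take $C_1$ so large that $\varrho^{\,q}\le1/n$.

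Let $\widehat\sigma(f,h)$ be the expression (2.3) with $f$ and $h$ in place of the indicators of $[0,s]$ and $[0,t]$. It is a symmetric bilinear form, and $\widehat\sigma(f,f)=\langle\widehat\Gamma_nu,u\rangle$ when $f(x)=\int_x^1u$. Put

$$\sigma_n(f,h)=\frac1n\sum_{t=1}^nf(X_t)\sum_{|k|\le q}h(X_{t+k}).$$

Suppose that $f$ and $h$ are centered and bounded by one. At lag $k$, the averages of $f(X_t)h(X_{t+k})$ in $\widehat\sigma$ and $\sigma_n$ have the same mean. The squared differences of their weights sum to at most $C|k|/n^2$. By (7.3), the products of sample means in $\widehat\sigma$ contribute $O(q/n)$ in $L^2$. Using (7.2), we obtain

$$\|\widehat\sigma(f,h)-\sigma_n(f,h)\|_2\le Cq^{3/2}/n,\qquad\|\widehat\sigma(f,h)-\sigma(f,h)\|_2\le C\sqrt{q/n}.\tag{7.4}$$

*The degenerate direction.* Write $f_*=\eta+\zeta$ with $\eta=\bar f_*$, so that $\|\zeta\|_\infty\le C/i$. By Lemma 6.2 b), $\eta_t:=\eta(X_t)=G_t-G_{t-1}$. Hence

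$$\sigma_n(f,\eta)=\frac1n\sum_{t=1}^nf(X_t)(G_{t+q}-G_{t-q-1}).$$

For centered $f$ bounded by one, this and (7.3) give

$$|\mathbb E\sigma_n(f,\eta)|\le C/n,\qquad\|\sigma_n(f,\eta)\|_4\le Cn^{-1/2}.\tag{7.5}$$

Let $T=\sigma_n(\eta,\eta)$. Summing by parts and shifting an index,

$$T=-\frac2n\sum_{t=1}^nG_t\,\eta_{t+q+1}+O(q/n).$$

Let $\gamma_G$ and $\gamma_\eta$ be the autocovariances of $G_t$ and $\eta_t$. In the variance of the last sum, all terms other than the products $\gamma_G\gamma_\eta$ involve time indices at least $q$ apart. Thus, uniformly in $i$ and $q$,

$$n\,\mathrm{Var}(T)=4\sum_k\gamma_G(k)\gamma_\eta(k)+o(1).$$

The spectral density of $\eta_t$ is at most four times that of $G_t$. By Parseval's identity,

$$4\sum_k\gamma_G(k)\gamma_\eta(k)\ge\sum_k\gamma_\eta(k)^2\ge\|\eta\|^4\ge c.$$

Together with (7.5) and Hölder's inequality, this yields $\mathbb E\,T_+\ge cn^{-1/2}$. The Paley–Zygmund inequality then provides a numerical $c_2>0$ such that

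$$\mathrm P(T\ge2c_2n^{-1/2})\ge4c_2.\tag{7.6}$$

*The remaining terms.* The space $\mathcal V$ has an orthonormal basis $e_1,\dots,e_{i-1}$ bounded by a numerical constant. To obtain it, take as coefficients of the bumps the nonconstant discrete cosine vectors on each of $I_0$, $I_1$ (repeated on $I_2$) and $I_3$. Add two vectors that are constant on each of $I_0$, $I_1\cup I_2$ and $I_3$.

By Lemma 6.2 a), $\sigma(\eta,\zeta)=0$, $\sigma^2(\zeta)\ge0$ and $\sigma(e_j,\zeta)=0$, the last by symmetry. From (7.4), (7.5) and the restrictions on $q$ and $i$, we get

$$\big\|(T-\widehat\sigma(f_*,f_*))_+\big\|_2\le C\Big(\frac{q^{3/2}}n+\frac1i\sqrt{\frac qn}\Big)\le C\big(c_1^{3/2}+n^{-1/12}\big)n^{-1/2},$$

$$\mathbb E\sum_{j,l}\big(\widehat\sigma(e_j,e_l)-\sigma(e_j,e_l)\big)^2\le Ci^2q/n\le Cc_1^2,$$

$$\mathbb E\,b^2\le Ci/n\le Cc_1n^{-1/2},\qquad\text{where }b^2=\sum_j\widehat\sigma(e_j,f_*)^2.$$

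Choose $c_1\le c_2$ small and $n$ large. By (7.6) and Markov's inequality, the following then hold together with probability at least $c_2$:

$$\widehat\sigma(f_*,f_*)\ge\tfrac32c_2n^{-1/2},\qquad b^2\le\tfrac18c_2n^{-1/2},\qquad\widehat\sigma(f,f)\ge\sigma^2(f)-\tfrac14\|f\|^2\ \text{ for all }f\in\mathcal V.$$

On this event, let $f\in\mathcal V$ and let $x$ be real. We have $2|x\,\widehat\sigma(f,f_*)|\le\frac14\|f\|^2+4x^2b^2$. Since $\sigma^2(f)\ge\sigma^2(\bar f)$, (6.1) and (6.2) give

$$\widehat\sigma(f+xf_*,f+xf_*)\ \ge\ \tfrac12\sigma^2(f)+c_2n^{-1/2}x^2\ \ge\ \min\Big\{\frac{12}{i^2},\ \frac{c_2}{80\sqrt n}\Big\}\,\|f'+xf_*'\|^2.$$

If $C_1^2\ge960/c_2$, the minimum equals $12i^{-2}$. The functions $f+xf_*$ form a space of dimension $i$, so $\lambda_i(\widehat\Gamma_n)\ge12i^{-2}$. ■

When $q$ is a large multiple of $\ln n$, Corollary 5.2 b) and Theorem 7.2 both apply. They show that $1/4$ is the exact exponent for the number of eigenvalues that the histogram estimates with small relative error in the worst case. The exact exponent for the best estimator is $1/2$. We have not determined the exact power of the logarithm in the minimax rate, nor whether Theorems 7.1 and 7.2 extend to $a>a_*$.
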